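Claude

*Autonomous unpublished manuscript*

UDC 519.853
AMS (MOS) subject classifications. Primary 90C25, 65K05; Secondary 34C25, 34D23.

# GLOBAL CONVERGENCE OF THE NEWTON METHOD WITH SQUARED MULTIPLIERS: EXACT THRESHOLDS FOR STRONGLY CONVEX PROGRAMS

**1.** Let $\Omega$ be an open convex set in the Euclidean space $E_n$. We study the problem

$$\min\{F(x):\ x\in\Omega,\ \ h^i(x)\le0,\ \ i=1,\dots,m\}, \tag{1}$$

with Lagrangian $L(x,\lambda)=F(x)+\sum\lambda^ih^i(x)$. Problem (1) will be called a *program* if:

- $F$ and the $h^i$ are convex and of class $C^3$, and $F_{xx}\ge\mu I$ for some $\mu>0$;
- $\|F_x(x)\|\to\infty$ as $x$ tends to a boundary point of $\Omega$ (this is void for $\Omega=E_n$);
- there is a Kuhn–Tucker pair $(x_*,\lambda_*)$.

The point $x_*$ is unique, but $\lambda_*$ need not be. Borrowing a term from [2], we call $\max_i\sup_\Omega h^i$ the *width* of the program. It is finite, for instance, when $F$ contains a barrier or an entropy of a polytope and the $h^i$ are continuous on the closed polytope.

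Gračev and Evtušenko [1] put $\lambda^i=(w^i)^2$ and combined gradient ascent in $w$ with the Newton direction in $x$. Their method is

$$\dot x=-L_{xx}^{-1}(x,\lambda)L_x(x,\lambda),\qquad \dot w^i=2\varepsilon w^ih^i(x),\quad\text{that is,}\quad\dot\lambda^i=4\varepsilon\lambda^ih^i(x). \tag{2}$$

The case $\varepsilon=1$ is scheme (19) of [1], and general $\varepsilon>0$ corresponds to scheme (7) there. The convergence theorem of [1] is local, and assumes regular constraints and strict complementary slackness. We ask when (2) converges globally, and whether the square can be replaced by something better.

If the Newton direction is replaced by the antigradient, global convergence is known both for projected multipliers [3], [4] and for multiplicative ones [5]. It is also known for metrics in $x$ that do not depend on $\lambda$, under geodesic convexity assumptions [6]. Methods that alternate a Newton step with a gradient step are analyzed locally in [7] and [8], and globally for linear consensus constraints in [9]. In (2) the metric $L_{xx}$ moves with the multipliers, and we know of no global result for it when the constraints are nonlinear.

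We compare (2) with all methods of the form

$$\dot x=-L_{xx}^{-1}(x,\lambda)L_x(x,\lambda),\qquad\dot\lambda^i=\Phi(\lambda^i,h^i(x)),\qquad x(0)\in\Omega,\quad\lambda(0)>0. \tag{3}$$

Here $\Phi$ is a *rule*, by which we mean an infinitely differentiable function of $\lambda>0$ and $s\in E_1$ such that

$$s\Phi(\lambda,s)>0\ \ (s\ne0),\qquad\sigma(\lambda):=\Phi_s(\lambda,0)>0,\qquad\int_0^1\frac{\lambda\,d\lambda}{\sigma(\lambda)}<\infty .$$

A trajectory is said to *converge* if it exists for all $t\ge0$ and $(x(t),\lambda(t))$ tends to a Kuhn–Tucker pair. A *cycle* is a nonconstant periodic trajectory.

**Theorem 1.** *For a rule $\Phi$ and $0<\rho\le\infty$, the following are equivalent.*

(a) *Every trajectory of* (3) *converges, for every program of width at most $\rho$.*

(b) *System* (3) *has no cycle for any program of width at most $\rho$.*

(c) *$\rho<\infty$, and for all $\lambda>0$ and $s\le\rho$,*

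$$\Phi(\lambda,s)=\sigma(\lambda)s,\qquad\sigma(\lambda)\le\lambda/\rho .$$

*In particular,* (2) *converges globally on all programs of width at most $\rho$ if and only if $4\varepsilon\rho\le1$.*

The threshold involves no dimension, condition number or Lipschitz constant. The method of [1] is also extremal. Among all rules with property (a), the squared multiplier with $4\varepsilon=1/\rho$ has the largest speed $|\Phi(\lambda,s)|$ at every $\lambda>0$ and $s\le\rho$.

**Example.** Gradient ascent in $w$ with $\lambda=w^q$, $q>0$, gives $\Phi=\varepsilon q^2\lambda^{2-2/q}s$. The ratio $\sigma(\lambda)/\lambda$ is bounded only for $q=2$. Hence every other power has cycles, however small $\varepsilon$ and $\rho$ are. This includes the classical multiplier $q=1$, and projection does not help, since the cycles lie in $\lambda>0$. The saturated rule $\Phi=\varepsilon\lambda\tanh s$ also has cycles for all $\varepsilon$ and $\rho$.

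Theorem 1 is proved in §§2 and 3. In §4 we find the exact threshold for one constraint bounded on both sides. In §5 we remove the restriction on the width by averaging the multipliers in $L_{xx}$, and we treat discrete variants.

**2.** For use in §5 as well, we allow separate multipliers $\nu$ in the Hessian:

$$\dot x=-L_{xx}^{-1}(x,\nu)L_x(x,\lambda),\qquad\dot\lambda^i=\sigma(\lambda^i)h^i(x). \tag{4}$$

Either $\nu=\lambda$, or $T\dot\nu=\lambda-\nu$ with $T>0$ and $\nu(0)\ge0$. Below, $c$ and $C$ in estimates denote positive constants that may change from line to line.

**Lemma 1.** *Let $\sigma(\lambda)s$ be a rule with $\sigma(\lambda)\le C\lambda$. Suppose that along a maximal trajectory of* (4), *from some time on, $\dot\nu^i\le\lambda^i$ for every $i$ such that $h^i$ is not affine. Then this trajectory converges.*

**Proof.** We take that time to be $0$. Put

$$D_f(x)=f(x_*)-f(x)-f_x^\top(x)(x_*-x),\qquad D_i=D_{h^i}.$$

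These functions are nonnegative for convex $f$, and vanish for affine $f$. For $y\in E_m$, $y\ge0$, let

$$V_y=D_F(x)+\sum_i\nu^iD_i(x)+\sum_i\int_{y^i}^{\lambda^i}\frac{s-y^i}{\sigma(s)}\,ds\ \ge0 .$$

Such Bregman functions are standard for Hessian metrics [10]. The idea of paying for the growth of a metric with the convexity of the objective comes from online optimization [11].

Since $\dot D_f=(x-x_*)^\top f_{xx}\dot x$, we have

$$\dot D_F+\sum\nu^i\dot D_i=(x_*-x)^\top L_x(x,\lambda)=L(x_*,\lambda)-L(x,\lambda)-D_F-\sum\lambda^iD_i .$$

Consequently

$$\dot V_y=L(x_*,\lambda)-L(x,y)-D_F-\sum_i(\lambda^i-\dot\nu^i)D_i . \tag{5}$$

Take $y=\lambda_*$ and write $V=V_{\lambda_*}$. Strong convexity of $L(\cdot,\lambda_*)$ gives

$$L(x_*,\lambda)-L(x,\lambda_*)\le-c\Delta,\qquad\Delta:=\|x-x_*\|^2+\sum\lambda^i|h^i(x_*)| . \tag{6}$$

Thus $\dot V\le-c\Delta$.

The sublevel sets of $D_F$ are compact subsets of $\Omega$. Indeed, $D_F\ge\mu\|x-x_*\|^2/2$. Moreover, the gradient inequality at $x$, applied to the points of a closed ball in $\Omega$ centered at $x_*$, gives $D_F\ge c\|F_x(x)\|-C$.

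Since $\sigma(s)\le Cs$, the integrals in $V$ tend to infinity with $\lambda^i$. Hence $x$ stays in a compact subset of $\Omega$, and $\lambda$ and $\nu$ stay bounded. Also $|\dot\lambda^i|\le C\lambda^i$, so $\lambda$ stays positive. The trajectory therefore exists for all $t\ge0$, and $\int_0^\infty\Delta\,dt<\infty$.

Both $\Delta$ and $\dot x$ are Lipschitz in $t$. It follows first that $\Delta\to0$, so that $x\to x_*$, and then that $\dot x\to0$, so that $L_x(x,\lambda)\to0$. Every limit point $\lambda_\infty$ of $\lambda(t)$ is thus a Kuhn–Tucker multiplier. The function $V_{\lambda_\infty}$ is nonincreasing and tends to zero along a sequence of times. Hence it tends to zero, and $\lambda(t)\to\lambda_\infty$. ∎

Under (c) we have $\dot\lambda^i=\sigma(\lambda^i)h^i\le\lambda^i$, so Lemma 1 with $\nu=\lambda$ proves (c) ⇒ (a). The implication (a) ⇒ (b) is trivial.

Lemma 1 also applies when the width is infinite, as it usually is for $\Omega=E_n$. *A trajectory of* (2) *converges if, from some time on, it violates no nonaffine constraint by more than $1/(4\varepsilon)$.* Under the hypothesis of the lemma from time $0$ on, (5) also gives a rate. The mean $\bar x_t$ of $x$ over $[0,t]$ satisfies

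$$L(\bar x_t,y)-F(x_*)\le V_y(0)/t\qquad\text{for all }y\ge0 .$$

**3.** We now construct cycles, using two elementary operations.

*Extension.* Let $f$ be convex and of class $C^3$ in a ball $\|x\|<R_1$, and let $0<R<R_1$. Let $\zeta$ be a smooth cutoff, supported in that ball and equal to $1$ on a ball of radius greater than $R$. For large $K$, the function $\zeta f+K(\|x\|^2-R^2)_+^4$ is convex and $C^3$ on $E_n$, and equals $f$ for $\|x\|\le R$. It is strongly convex if $f_{xx}>0$.

*Restriction.* Let a program on $E_n$ have a cycle on which all $h^i<\rho_0$, where $0<\rho_0<\rho<\infty$. Put $\Omega=\{x:h^i(x)<\rho\text{ for all }i\}$, and add to $F$ the convex function $\sum(h^i-\rho_0)_+^4/(\rho-h^i)$. The result is a program of width at most $\rho$, with the same cycle and the same Kuhn–Tucker pairs.

It therefore suffices to find cycles for programs on $E_n$, with $h^i<\rho$ along the cycle. All the problems constructed below have strictly feasible points, so Kuhn–Tucker pairs exist. We write $e(\theta)=(\cos\theta,\sin\theta)$, and $\oint$ for the integral in $\theta$ over a period $2\pi$.

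**Lemma 2.** *Let $\kappa,\delta>0$. Let $\lambda(\theta)$ and $\nu(\theta)$ be smooth positive $2\pi$-periodic functions such that*

$$\oint\lambda\cos\theta=0,\qquad\oint\lambda\sin\theta>0,\qquad\nu'(\theta)>\delta\lambda(\theta)\ \text{ for some }\theta .$$

*Put $F=\|x\|^2/2$ on $E_2$ and $\theta_j=2\pi j/m$. For large $m$ there are convex $C^3$ functions $h^1,\dots,h^m$ on $E_2$, with*

$$h^j(0)<0,\qquad h^j(e(\theta))=\kappa\cos(\theta-\theta_j),$$

*such that the first equation of* (4) *is satisfied by*

$$x=e(\theta),\qquad\lambda^j=\lambda(\theta-\theta_j),\qquad\nu^j=\nu(\theta-\theta_j),\qquad\theta=t/\delta .$$

**Proof.** We first show that for every smooth positive periodic $b(\theta)$ there is a convex $C^3$ function $\psi$ on $E_2$ with

$$\psi(0)<0,\qquad\psi(e(\theta))=0,\qquad\psi_x(e(\theta))=b(\theta)e(\theta).$$

In polar coordinates $(r,\theta)$, take $k=b(\theta)(r-1)+K(r-1)^2$. On the unit circle its Hessian in the frame $(e,e')$ is

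$$\begin{pmatrix}2K&b'\\b'&b\end{pmatrix}.$$

For large $K$ the Hessian is therefore positive definite in a thin closed annulus about the circle, and $k\le-2\eta<0$ on the inner boundary of this annulus. Compose $k$ with a smooth convex nondecreasing function that is the identity near $0$ and is constant on $(-\infty,-\eta]$. Continue the result inward by this negative constant, and outward by extension. This gives $\psi$.

Now set $h^j=\kappa\,e(\theta_j)^\top x+\psi_j$, where $\psi_j$ corresponds to a function $b_j$ still to be chosen. Along the circle, $h^j_{xx}\dot x=\delta^{-1}(b_j'e+b_je')$. Put

$$P=\kappa\sum\lambda^j\cos(\theta-\theta_j),\qquad Q=\kappa\sum\lambda^j\sin(\theta-\theta_j).$$

The components of the equation $L_{xx}(x,\nu)\dot x+L_x(x,\lambda)=0$ along $e'$ and $e$ are

$$1+\sum\nu^jb_j=\delta Q,\qquad\delta^{-1}\sum\nu^jb_j'+1+P+\sum\lambda^jb_j=0 .$$

Differentiate the first equation and substitute in the second. With $p_j=\nu^jb_j$, $\gamma=(\nu'/\delta-\lambda)/\nu$ and $\gamma_j=\gamma(\theta-\theta_j)$, the system becomes

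$$\sum p_j=\delta Q-1,\qquad\sum\gamma_jp_j=1+P+Q' . \tag{7}$$

The quantities $P/m$, $Q/m$ and $Q'/m$ are Riemann sums. As $m\to\infty$, uniformly in $\theta$, the first and third tend to zero and the second tends to a positive constant. Hence $\delta Q-1>0$ for large $m$, and

$$\Gamma=(1+P+Q')/(\delta Q-1)\to0\quad\text{uniformly.}$$

The function $\gamma$ is positive somewhere by hypothesis, and negative where $\nu'=0$. So for large $m$ we have $\min_j\gamma_j<\Gamma<\max_j\gamma_j$ for all $\theta$.

The weighted mean $\sum\gamma_je^{\beta\gamma_j}/\sum e^{\beta\gamma_j}$ has positive derivative in $\beta$, and runs from $\min\gamma_j$ to $\max\gamma_j$. It equals $\Gamma$ for a unique $\beta(\theta)$, which is smooth and periodic. Then

$$p_j=(\delta Q-1)e^{\beta\gamma_j}\Big/\sum_le^{\beta\gamma_l}$$

is a smooth positive periodic solution of (7). ∎

**Lemma 3.** *Let $\Phi$ be a rule, and suppose that for some $\Lambda>0$ the function $\varphi=\Phi(\Lambda,\cdot)$ is not linear on $(-\infty,\rho)$. Then there is a program on $E_3$ with affine constraints for which* (3) *has a cycle on which all $h^i<\rho$.*

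**Proof.** We prescribe the curve $x(t)$, find the multipliers and the values of $F_x$ that it requires, and interpolate these values by a strongly convex $F$.

*The curve.* Since $\varphi$ is not linear, there are $s_2<0<s_1<\rho$ with $s_1/\varphi(s_1)\ne s_2/\varphi(s_2)$. Take a smooth even function $0\le\chi\le1$ supported in $[-1,1]$. We choose it equal to $1$ on so much of this interval that the two ratios $\int s_k\chi\big/\int\varphi(s_k\chi)$ are still different. Put $b_k(\theta)=s_k\chi(\theta/l_k)$, with small $l_1,l_2>0$ in such a proportion that

$$\int\varphi(b_1)=-\int\varphi(b_2)=:J>0 .$$

Then $M:=\int b_1+\int b_2\ne0$.

For $\tau$ near $\pi$, let $a_3$ be the $2\pi$-periodic extension of $b_1(\theta)+b_2(\theta-\tau)$. Let $\varphi^{-1}$ be the local inverse of $\varphi$ at $0$, and for a small $r>0$ put

$$a_1=\varphi^{-1}(r\cos\theta),\qquad a_2=\varphi^{-1}(r\sin\theta),\qquad X=(a_1,a_2,a_3).$$

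Since $\varphi'(0)>0$ and $r,l_1,l_2$ are small, for $k=1,2,3$ we have

$$\max a_k<\rho,\qquad\oint\varphi(a_k)=0,\qquad\oint\varphi'(a_k)>0 .$$

*The multipliers.* Let $\lambda_k(\theta)$ solve

$$\lambda_k'=\delta\,\Phi(\lambda_k,a_k+\eta_k),\qquad\lambda_k(0)=\Lambda .$$

It is periodic if $\int_0^{2\pi}\Phi(\lambda_k,a_k+\eta_k)\,d\theta=0$. By the implicit function theorem, this equation has a smooth solution $\eta_k(\delta,\tau)$ with $\eta_k(0,\tau)=0$.

Let $A_k$ be the primitive of $\Phi(\lambda_k,a_k+\eta_k)$ with mean zero. Then $\lambda_k=\bar\lambda_k+\delta A_k$, where $\bar\lambda_k$ is the mean of $\lambda_k$. Let $U_k$ be the periodic solution with mean zero of $U_k'+\delta U_k=-A_k$. Its Fourier series shows that it is smooth in $(\theta,\delta,\tau)$, including at $\delta=0$. The function $u_k=-\bar\lambda_k+\delta^2U_k$ satisfies

$$u_k'=-\delta(u_k+\lambda_k). \tag{8}$$

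At $\delta=0$ we have $U_k''=-\varphi(a_k)$. For $k=1,2$ this gives $U_k=\varphi(a_k)$, and hence $\oint U_ka_k'=0$.

For $k=3$, let $G$ be the primitive of $\varphi(a_3)$ that equals $J$ on the arc from the first bump to the second, and $0$ on the other arc. On each bump, $G-J/2$ is odd about the center. Therefore $\oint Ga_3=JM/2$ and $\oint G=J\tau$. So, at $\delta=0$,

$$\oint U_3a_3'=\oint A_3a_3=JM(\pi-\tau)/(2\pi).$$

Since $JM\ne0$, for each fixed integer $N\ge1$ the equation

$$\oint(NU_1a_1'+NU_2a_2'+U_3a_3')=0 \tag{9}$$

has a solution $\tau=\tau(\delta)$ that tends to $\pi$ as $\delta\to0$. We use this $\tau$ from now on.

*The objective.* Let $\Psi$ be a smooth strongly convex function on $E_1$ with $\Psi'=\varphi$ on the ranges of $a_1$ and $a_2$. Put

$$f_0=N\Psi(x^1)+N\Psi(x^2)+(x^3)^2/2,\qquad R(\theta)=(NU_1,NU_2,U_3)-(f_0)_x(X(\theta)).$$

By (9), the function $S(\theta)=\int_0^\theta R^\top X'$ is periodic. Let $(\varrho,\vartheta)$ be the polar coordinates of the point $(\Psi'(x^1),\Psi'(x^2))$. At $x=X(\theta)$ they equal $(r,\theta)$. Take a smooth $\zeta$ equal to $1$ near $r$ and to $0$ near $0$, and define

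$$f(x)=\zeta(\varrho)\big[S(\vartheta)+R^\top(\vartheta)(x-X(\vartheta))\big].$$

Direct differentiation gives $f_x(X(\theta))=R(\theta)$.

As $\delta\to0$, the first two components of $R$ tend to zero and the third tends to a limit independent of $N$, in each case with all derivatives. Hence $f$ tends in $C^2$, on compact sets, to a function $\hat f$ that is independent of $N$ and affine in $x^3$.

Fix a closed ball about the origin containing all the curves $X$ in its interior. On this ball, the Hessian of $f_0+\hat f$ has an upper $2\times2$ block at least $(cN-C)I$, last diagonal entry $1$, and remaining entries bounded independently of $N$. Choose $N$ so large that this Hessian is positive definite. Then choose $\delta>0$ so small that the same holds for $f_0+f$, and that $a_k+\eta_k<\rho$.

Let $F$ be a strongly convex extension to $E_3$, unchanged near the curve, of

$$\delta^2(f_0+f)-N\bar\lambda_1x^1-N\bar\lambda_2x^2-\bar\lambda_3x^3 .$$

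Then $F_x(X)=(Nu_1,Nu_2,u_3)$. Impose the constraints $x^k+\eta_k\le0$, listing each of the first two $N$ times. Give every copy of the $k$th constraint the multiplier $\lambda_k$.

For affine constraints, the first equation of (3) reads $\frac d{dt}F_x(x)=-L_x(x,\lambda)$. For $x=X(\theta)$ and $\theta=t/\delta$, this is (8). The second equation of (3) holds by the choice of $\lambda_k$. ∎

The repetition of constraints is inessential. One may give each copy its own variable, replace $x^1$ and $x^2$ in $F$ by the means of their copies, and add the squared deviations from these means. The cycle persists, and the constraint gradients become independent.

We can now prove (b) ⇒ (c). By Lemma 3, (b) implies that $\Phi(\lambda,s)=\sigma(\lambda)s$ for $s<\rho$. If (c) fails, there are therefore $\Lambda>0$ and $0<\kappa<\rho$ with $\kappa\sigma(\Lambda)>\Lambda$. Let $\ell$ solve $\ell'=\sigma(\ell)$, $\ell(0)=\Lambda$, and for small $\delta>0$ put

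$$\lambda(\theta)=\nu(\theta)=\ell(\delta\kappa\sin\theta).$$

Since $\ell$ is increasing, the two integral conditions of Lemma 2 hold. Also $\nu'(0)=\delta\kappa\sigma(\Lambda)>\delta\lambda(0)$. Finally, $\lambda'=\delta\sigma(\lambda)\kappa\cos\theta$, so the multipliers in Lemma 2 satisfy the second equation of (3). We obtain a cycle on which $h^j\le\kappa<\rho$, contrary to (b). Theorem 1 is proved.

In this last construction, before restriction, one minimizes $\|x\|^2/2$ over a set that contains the origin in its interior. The solution satisfies the hypotheses of the local theorem of [1]. Yet (2) has such a cycle with largest violation equal to any prescribed number greater than $1/(4\varepsilon)$.

**4.** When there is only one constraint, a lower bound on it raises the threshold by an exactly computable amount.

**Theorem 2.** *Let $m=1$ and $0<\rho,\rho'<\infty$. If*

$$4\varepsilon\le\frac1\rho+\frac1{\rho'}, \tag{10}$$

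*then every trajectory of* (2) *converges, for every program with $-\rho'\le h\le\rho$ on $\Omega$. If* (10) *fails, there is such a program with $n=1$ for which the trajectories from a nonempty open set of initial points do not converge.*

**Proof.** Assume (10). Put $\beta=\rho/(\rho+\rho')$ and $k=4\varepsilon h(x)$, and define

$$W=\lambda^{-\beta}(D_F+\lambda D_h)+\frac1{4\varepsilon}\int_{\lambda_*}^\lambda(s-\lambda_*)s^{-1-\beta}ds .$$

The computation that led to (5) gives

$$\lambda^\beta\dot W=L(x_*,\lambda)-L(x,\lambda_*)-(1+\beta k)D_F-(1-(1-\beta)k)\lambda D_h .$$

By (10), both $1+\beta k$ and $1-(1-\beta)k$ are nonnegative. By (6), $\dot W\le-c\lambda^{-\beta}\Delta$.

Since $\beta<1$, the multiplier is bounded, and so is $D_F\le\lambda^\beta W$. As in Lemma 1, we conclude that $x\to x_*$ and that all limit points of $\lambda$ are Kuhn–Tucker multipliers. The multiplier is unique unless $h(x_*)=0$ and $h_x(x_*)=0$. In that case $h\ge0$, so $\lambda(t)$ is monotone. In either case the trajectory converges.

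Suppose now that (10) fails. Put $A=4\varepsilon\rho$ and $B=4\varepsilon\rho'$, so that $\gamma:=1-1/A-1/B>0$. For $\delta>0$ and $\tau\in E_1$, define

$$\chi=\frac1{1+e^{-\tau/\delta}},\qquad s=-\rho'+(\rho+\rho')\chi,\qquad b=\exp\int_0^\tau\chi,\qquad x=\int_0^\tau\frac{s'}b .$$

The map $\tau\mapsto x$ is a diffeomorphism onto an interval. On this interval define $h=s$ and $F_x=-e^{-\tau}b$. Then

$$h_x=b,\qquad h_{xx}=\chi b/x'>0,\qquad F_{xx}=(1-\chi)e^{-\tau}b/x'>0 .$$

In the variables $\tau$ and $q=\ln\lambda$, system (2) becomes

$$\dot\tau=\frac{1-e^{q+\tau}}{1-\chi+\chi e^{q+\tau}},\qquad\dot q=-B+(A+B)\chi . \tag{11}$$

Its only equilibrium tends to the origin as $\delta\to0$. In the limit, (11) splits into two systems:

$$\begin{aligned}\tau>0:&\quad\tfrac d{dt}e^{\tau}=e^{-q}-e^{\tau},&\dot q&=A;\\ \tau<0:&\quad\tfrac d{dt}e^{-\tau}=e^{q}-e^{-\tau},&\dot q&=-B .\end{aligned}$$

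Start at $(\tau,q)=(0,q_0)$ with $q_0<0$. Integrating these linear equations, we find that the limiting trajectory passes through $\tau>0$ to a point $(0,q_1)$, and then through $\tau<0$ to a point $(0,q_2)$. The numbers $q_1>0>q_2$ are determined by

$$\int_{q_0}^{q_1}e^{q/A}(1-e^{-q})\,dq=0,\qquad\int_{q_2}^{q_1}e^{-q/B}(e^q-1)\,dq=0 .$$

The second integrand is $e^{\gamma q}$ times the first. Hence

$$\int_{q_0}^{q_1}e^{-q/B}(e^q-1)\,dq=\int_{q_0}^{q_1}(e^{\gamma q}-1)e^{q/A}(1-e^{-q})\,dq>0,$$

and it follows that $q_2<q_0$.

The field (11) is locally bounded uniformly in $\delta$, and it converges locally uniformly off the line $\tau=0$. Near the three points $(0,q_j)$, the quantity $\dot\tau$ has a fixed sign and is bounded away from zero uniformly in $\delta$. So a strip $|\tau|<\eta$ is crossed there in time $O(\eta)$.

Consequently, for small $\delta$, the trajectory of (11) from $(0,q_0)$ goes once around the equilibrium and returns to the line $\tau=0$ below $q_0$. This arc and the segment joining its ends form a Jordan curve enclosing the equilibrium. The field crosses the segment outward, so no trajectory can enter the curve from outside.

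Finally, restrict $x$ to an interval $\Omega$ that is relatively compact in the original interval and contains the projection of the curve. Add to $F$ a convex $C^3$ barrier for $\Omega$ that vanishes near this projection. We obtain a program with $-\rho'<h<\rho$, whose only Kuhn–Tucker pair lies inside the curve. ∎

Taking $\rho'$ large shows that the condition $4\varepsilon\rho\le1$ for (2) cannot be weakened even for one variable and one constraint.

**5.** By Theorem 1, no rule in (3) works for all widths. Identity (5) shows how to repair (2): the multipliers in the Hessian must not grow too quickly. Consider the method

$$\dot x=-L_{xx}^{-1}(x,\nu)L_x(x,\lambda),\qquad\dot\lambda^i=4\varepsilon\lambda^ih^i(x),\qquad T\dot\nu=\lambda-\nu, \tag{12}$$

with $\lambda(0)>0$ and $\nu(0)\ge0$. Like (2), it is invariant under affine changes of $x$, and each evaluation of its right side requires one linear solve.

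**Theorem 3.** *Let $\varepsilon>0$ be arbitrary. If $T\ge1$, then every trajectory of* (12) *converges, for every program of finite or infinite width. If $0<T<1$, then* (12) *has a cycle for some program on $E_2$.*

**Proof.** For $T\ge1$ we have $\dot\nu\le\lambda/T\le\lambda$, and Lemma 1 applies.

For $T<1$, put

$$\lambda(\theta)=e^{4\varepsilon\kappa\sin\theta},\qquad\nu(\theta)=\frac1T\int_0^\infty e^{-s/T}\lambda(\theta-s)\,ds .$$

Then $\lambda'=4\varepsilon\lambda\kappa\cos\theta$ and $T\nu'=\lambda-\nu$. By dominated convergence, $\nu(\pi/2)/\lambda(\pi/2)\to0$ as $\kappa\to\infty$. Thus $\nu'>\lambda$ at $\theta=\pi/2$ when $\kappa$ is large. Lemma 2 with $\delta=1$ gives the cycle. ∎

The discrete variants of (2) and (12) are

$$x_{k+1}=x_k-\alpha L_{xx}^{-1}(x_k,\nu_k)L_x(x_k,\lambda_k),\qquad w^i_{k+1}=w^i_k\big(1+2\alpha\varepsilon h^i(x_k)\big), \tag{13}$$

where $\lambda^i_k=(w^i_k)^2$. For (2) we take $\nu_k=\lambda_k$, and for (12) we take $\nu_{k+1}=\nu_k+\alpha(\lambda_k-\nu_k)/T$.

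**Theorem 4.** *Fix a program, a number $\varepsilon>0$, and a compact set of initial points with $x_0\in\Omega$, $w_0>0$ and $\nu_0\ge0$. In the first variant assume that the width is at most $1/(4\varepsilon)$. In the second fix $T\ge1$. Then there is $\bar\alpha>0$, depending on these data, such that for every constant step $0<\alpha<\bar\alpha$ the iterates* (13) *remain in $\Omega$ and $(x_k,\lambda_k)$ converges to a Kuhn–Tucker pair.*

**Proof.** Write (13) as $v_{k+1}=v_k+\alpha G(v_k)$, where $v=(x,w,\nu)$ and $\nu$ is omitted in the first variant. A dot denotes differentiation along $G$. In these variables,

$$V=D_F+\sum\nu^iD_i+\frac1{4\varepsilon}\sum\Big[(w^i)^2-\lambda_*^i-\lambda_*^i\ln\frac{(w^i)^2}{\lambda_*^i}\Big],$$

where the logarithm is absent if $\lambda^i_*=0$.

Let $\bar V$ be the maximum of $V$ on the initial set. Let $M$ bound the initial $\nu^i$, and also the $\lambda^i$ on the set $\{V\le\bar V+2,\ \nu\ge0\}$. The set

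$$K=\{V\le\bar V+2,\ \ w\ge0,\ \ 0\le\nu^i\le M\}$$

is compact, and $V$ is $C^2$ on a compact neighborhood $K'$ of it. On $K$ we have $\dot V\le-c\Delta$.

We add a cross term to $V$, as is done in [12] for the gradient method. Put

$$r=L_x(x_*,\lambda),\qquad Z=r^\top(x-x_*)+\|\lambda-\nu\|^2,\qquad H=\Delta+\|r\|^2+\|\lambda-\nu\|^2 .$$

On $K$ we have $\lambda^ih^i(x)^2\le C\Delta$ and $\|L_x(x,\lambda)-r\|\le C\|x-x_*\|$. Therefore

$$\|\dot w\|^2+\|\dot\lambda\|^2\le C\Delta,\qquad\|G\|^2\le CH,\qquad\dot Z\le-c\big(\|r\|^2+\|\lambda-\nu\|^2\big)+C\Delta .$$

For small $\eta>0$, the function $W=V+\eta Z$ thus satisfies $\dot W\le-cH$ on $K$ and $|W-V|\le1$ on $K'$.

If $v_k\in K$ and $\alpha$ is small, the whole step lies in $K'$, and $|2\alpha\varepsilon h^i(x_k)|\le1/2$. In particular $w$ stays positive. Taylor's formula then gives, for small $\alpha$,

$$W(v_{k+1})\le W(v_k)-c\alpha H(v_k).$$

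By induction, $W(v_{k+1})\le\bar V+1$, and so $V(v_{k+1})\le\bar V+2$. In the second variant $\nu_{k+1}$ is a convex combination of $\nu_k$ and $\lambda_k$. Hence $v_{k+1}\in K$ in both variants. It follows that $\sum H(v_k)<\infty$. Thus $x_k\to x_*$, and every limit point $\lambda_\infty$ of $\lambda_k$ is a Kuhn–Tucker multiplier.

Apply Taylor's formula to $V_{\lambda_\infty}$, whose derivative along $G$ is nonpositive. The terms without logarithms have remainder at most $CH(v_k)$. A logarithm occurs only when $h^i(x_*)=0$, and its remainder is at most $Ch^i(x_k)^2\le CH(v_k)$. Thus

$$V_{\lambda_\infty}(v_{k+1})\le V_{\lambda_\infty}(v_k)+CH(v_k).$$

The errors are summable, and $V_{\lambda_\infty}(v_k)$ tends to zero along a subsequence. Hence it tends to zero, and $\lambda_k\to\lambda_\infty$. ∎

The counterexamples in Theorems 1–3 use nonquadratic functions. We have not determined whether the thresholds improve when $F$ and all the $h^i$ are quadratic near the trajectory.
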